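# On the Gap between Karcher Means and Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard algorithm for the Wasserstein barycenter of $N$ distributions repeatedly averages the optimal transport maps to them. Its limit points, called Karcher means, need not minimize the barycenter objective. We determine how large their objective can be when the distributions have positive densities on convex sets. In every dimension, each Karcher mean is within a factor $(N+1)^2$ of the optimum. Conversely, for $N\ge3$ and dimension at least six, no factor below $(N-1)^2$ is valid, even for smooth and everywhere positive densities. For $N=3$, the worst-case factor in these dimensions is exactly $4+2\sqrt3$. Our examples are stable: the algorithm stays near them from an open set of initializations.

## 1 Introduction

The Wasserstein barycenter [1] of probability measures $\mu_1,\dots,\mu_N$ on $\mathbb R^d$ minimizes

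$$V(\rho)=\frac1N\sum_{i=1}^N W_2^2(\rho,\mu_i).$$

It is used in machine learning to average images, posterior distributions and generative models. To compute it, one can transport the current estimate optimally to each $\mu_i$, average the $N$ maps, and push the estimate forward by this average. The method was introduced as a fixed-point iteration in [2] and as Wasserstein gradient descent in [14]. It underlies the stochastic and neural algorithms of [3, 4, 9].

The limit points of the iteration are stationary points of $V$, called Karcher means. Their relation to the barycenter is raised as an open problem in [2, 3, 9]. For marginals with disconnected supports, the ratio $V(\nu)/\min V$ at a Karcher mean $\nu$ can be arbitrarily large already for $N=2$, as [3, Example 2.2] shows. For sufficiently regular positive densities on a convex set, Zemel and Panaretos conjectured that the ratio is always one [14, Remark 2]. We show that its worst-case value on this class is $(1+o(1))N^2$ in every dimension $d\ge6$.

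**Outline and Contributions.** Section 2 recalls the iteration and states the main theorem, which has two parts.

- In Section 3, we prove that every Karcher mean satisfies $V(\nu)\le(N+1)^2\min V$. This guarantee covers every absolutely continuous initialization. It does not depend on the dimension, on smoothness, or on the size of the densities.
- In Section 4, we construct stable Karcher means whose ratio approaches $(N-1)^2$, and for $N=3$ we match our upper bound exactly. We first build finite configurations. Then we prove that, after adding two dimensions, such configurations can be approximated by stable Karcher means of positive densities.

Section 5 draws conclusions. The longer proofs are in the appendices.

**Related Work.** Existence, uniqueness and the multi-marginal formulation of barycenters go back to [1, 6]. By [14, Theorem 2], a Karcher mean is optimal if it has a sufficiently regular positive density on the common convex support of the marginals. This is an assumption on the output of the algorithm. Convergence rates are known for Gaussians [5] and under a pseudo-associativity condition [3]. We know of no earlier bound on the ratio for arbitrary Karcher means of convexly supported marginals. Approximation factors of other barycenter algorithms are studied in [10], and stable spurious critical points of the sliced Wasserstein loss in [15].

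We use three ideas from earlier work. Couplings in which each variable is optimally coupled with the sum of the others are studied in [12]. Small balls that the iteration maps into themselves appear in [2, Example 3.1]. Potentials that are affine on separated pieces are used in [7, Section 4.1] to obtain non-optimal fixed points of rectified flows. The last two constructions involve marginals with disconnected supports. Our task is to preserve their effect when every density is positive.

## 2 Barycenters and Karcher Means

### 2.1 Backgrounds

**Barycenters.** All measures have finite second moment, and $\mu_1,\dots,\mu_N$ are absolutely continuous unless stated otherwise. Then $V$ is strictly convex along mixtures and has a unique minimizer. Its minimum is

$$V^*=\min_{Y_i\sim\mu_i}\ \frac1N\sum_i\mathbb E|Y_i-\bar Y|^2,\qquad \bar Y=\frac1N\sum_iY_i, \tag{1}$$

see [2, Section 2].

**Gradient Descent.** For absolutely continuous $\rho$, let $T_i^\rho$ be the optimal map from $\rho$ to $\mu_i$, and put $T^\rho=\frac1N\sum_iT_i^\rho$. We consider the iteration

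$$\rho_{k+1}=\big((1-\tau_k)\,\mathrm{id}+\tau_kT^{\rho_k}\big)_\#\rho_k,\qquad\tau_k\in[0,1]. \tag{2}$$

Each step preserves absolute continuity and does not increase $V$ [14, Lemmas 1 and 2].

**Definition 1.** An absolutely continuous measure $\nu$ is a *Karcher mean* if $T^\nu=\mathrm{id}$ holds $\nu$-almost everywhere. It is *stable* if for every $\varepsilon>0$ there is $\delta>0$ such that every sequence (2) with absolutely continuous $\rho_0$ and $W_2(\rho_0,\nu)<\delta$ satisfies $W_2(\rho_k,\nu)<\varepsilon$ for all $k$.

If $\tau_k=1$ and one marginal has a bounded density, then the iterates are relatively compact in $W_2$ and all their limit points are Karcher means [14, Theorem 3].

### 2.2 The Worst-Case Ratio

We call a measure *convexly supported* if it has a bounded density that is positive on an open convex set and zero elsewhere. For $N\ge2$, let $R_{N,d}$ be the supremum of $V(\nu)/V^*$ over all convexly supported $\mu_1,\dots,\mu_N$ on $\mathbb R^d$ with $V^*>0$ and all their Karcher means $\nu$. The convex sets may differ between marginals.

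Let $s_N$ be the positive root of

$$s^2=\Big(N-\frac2{N-1}\Big)s+N-1. \tag{3}$$

Then $s_2=1$, $s_3=1+\sqrt3$ and $s_N<N+1$. Put $r_3=1+\sqrt3$ and $r_N=N-1$ for $N\ge4$.

**Theorem 2 (Worst-Case Ratio).**

(i) Let $N\ge2$ and $d\ge1$. Every Karcher mean $\nu$ of convexly supported marginals satisfies $V(\nu)\le s_N^2V^*$.

(ii) Let $N\ge3$, $d\ge6$ and $0<r<r_N$. There are marginals with smooth, bounded and positive densities on $\mathbb R^d$ that have a stable Karcher mean $\nu$ with $V(\nu)>r^2V^*>0$. The marginals can instead be chosen on a common ball, with smooth densities bounded above and away from zero there.

In particular, for $d\ge6$,

$$R_{2,d}=1,\qquad R_{3,d}=4+2\sqrt3,\qquad N-1\le\sqrt{R_{N,d}}<N+1.$$

The two versions of (ii) satisfy the two alternative hypotheses of the conjecture in [14]. Thus that conjecture holds for $N=2$, while for large $N$ it fails by a factor of order $N^2$. Since $V$ is continuous, we also obtain the following statement about the algorithm.

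**Corollary 3.** For convexly supported marginals, $\tau_k=1$ and any absolutely continuous $\rho_0$, we have $\lim_kV(\rho_k)\le s_N^2V^*$. For the marginals in Theorem 2 (ii), there is a nonempty relatively $W_2$-open set of absolutely continuous initializations for which $\inf_kV(\rho_k)>r^2V^*$, for any step sizes in $[0,1]$.

This open set contains smooth positive densities, since they are dense in $W_2$.

## 3 An Approximation Guarantee

The Karcher equation constrains the transport maps only on the support of $\nu$, which may be disconnected. We therefore work with the inverse maps. These are defined on convex sets, where an almost-everywhere Hessian bound implies a global inequality. For random vectors, we write $\|Z\|^2=\mathbb E|Z|^2$.

**Lemma 4 (Strong Optimality).** Let $\nu$ be a Karcher mean of convexly supported marginals, let $X\sim\nu$, and put $Y_i=T_i^\nu(X)$. Every $Y'\sim\mu_i$ on the same probability space satisfies

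$$\frac1N\|Y'-Y_i\|^2\le\|X-Y'\|^2-\|X-Y_i\|^2. \tag{4}$$

To obtain Theorem 2 (i), we test (4) with the following competitor. We move from $X$ to $Y_j$, then to the barycenter, and then to $\mu_i$. Averaging over $i$ and $j$ leads to the quadratic (3). Both proofs are given in Appendix A.

## 4 Worst-Case Examples

We now show that a strict discrete version of (4) is enough to produce Karcher means of positive densities.

### 4.1 Finite Configurations

A *configuration* is a family of points $y_{i\ell}\in\mathbb R^m$, where $1\le i\le N$ and $1\le\ell\le L$. Define the means and the leave-one-out means

$$x_\ell=\frac1N\sum_iy_{i\ell},\qquad z_{i\ell}=\frac1{N-1}\sum_{j\ne i}y_{j\ell}.$$

The cost of the configuration is $v=\frac1{NL}\sum_{i,\ell}|x_\ell-y_{i\ell}|^2$. Let $v^*$ be the minimal barycenter objective for the measures $\bar\mu_i=\frac1L\sum_\ell\delta_{y_{i\ell}}$.

**Definition 5.** A configuration is *admissible* if there are numbers $\omega_{i\ell}$ such that

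$$\langle z_{i\ell},y_{i\ell}\rangle-\omega_{i\ell}>\langle z_{i\ell},y_{ik}\rangle-\omega_{ik}\qquad\text{for all }i\text{ and }k\ne\ell. \tag{5}$$

For example, (5) holds with $\omega_{i\ell}=|y_{i\ell}|^2/2$ if $y_{i\ell}$ is always the unique nearest point to $z_{i\ell}$ among $y_{i1},\dots,y_{iL}$.

**Proposition 6.** For $N\ge3$ and $0<r<r_N$, there is an admissible configuration in $\mathbb R^4$ with $v>r^2v^*$.

We obtain these configurations by wrapping periodic planar patterns around a torus. The proof is given in Appendix B.

### 4.2 Passing to Positive Densities

A finite configuration does not determine its transport potentials, so we have no direct control of them after smoothing the marginals. To gain this control, we place a small amount of mass on a distant connected set $K$. Connectedness determines the potentials on $K$. Convexity then determines them near the original points.

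**Definition 7.** Let $D\subset\mathbb R^d$ be open and convex, and let $f_1,\dots,f_N\in C^1(D)$ be convex. Let $K\subset D$ be a nonempty compact set in which any two points are joined by a Lipschitz path. Let $B_1,\dots,B_L$ be disjoint closed balls with centers $p_\ell$, contained in open balls $U_\ell\subset D$. These objects form a *certificate* if the following conditions hold.

- **(C1)** The function $h=\frac1N\sum_if_i-\frac12|\cdot|^2$ attains its maximum over $D$ at every point of $K$.
- **(C2)** Each $f_i$ is affine on $U_\ell$, with gradient $y_{i\ell}$, and $\frac1N\sum_iy_{i\ell}=p_\ell$.
- **(C3)** For all $i,\ell$, we have $U_\ell\subset\operatorname{conv}\{a\in K:\nabla f_i(a)=y_{i\ell}\}$.
- **(C4)** For all $i$, we have $\nabla f_i(K)\subset D$.

Given a certificate, choose a probability measure $\sigma$ with support $K$ and positive numbers $m_0,\dots,m_L$ with sum one. Put

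$$\nu^\circ=m_0\sigma+\sum_{\ell=1}^Lm_\ell\delta_{p_\ell},\qquad\mu_i^\circ=(\nabla f_i)_\#\nu^\circ,\qquad v^\circ=\frac1N\sum_i\int|x-\nabla f_i(x)|^2\,d\nu^\circ(x).$$

**Proposition 8 (Stability).** Let $\Omega$ be an open convex set containing the supports of all $\mu_i^\circ$. Suppose that $\mu_i^n\to\mu_i^\circ$ in $W_2$, where each $\mu_i^n$ has a density that is continuous and positive on $\Omega$ and zero elsewhere. Write $V_n$ for the corresponding objective. For all large $n$, these marginals have a stable Karcher mean $\nu_n$, and $V_n(\nu_n)\to v^\circ$.

**Proposition 9 (Extension).** Let $N\ge3$. Every admissible configuration in $\mathbb R^m$ has a certificate in $\mathbb R^{m+2}$ with centers $(x_\ell,0)$ and with gradients $(y_{i\ell},0)$ in (C2).

The proofs are given in Appendices C and D. The extension uses no additional marginals and requires no fixed margin in (5). This is why it preserves the constants of Proposition 6.

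*Proof of Theorem 2 (ii).* Take the configuration from Proposition 6, embed it in $\mathbb R^{d-2}$, and apply Proposition 9. Set $m_\ell=(1-m_0)/L$ for $\ell\ge1$. As $m_0\to0$, we have $v^\circ\to v$ and $\mu_i^\circ\to\bar\mu_i$ in $W_2$. By the triangle inequality, the minimal objective is continuous in the marginals. Hence we can fix $m_0>0$ such that $v^\circ$ exceeds $r^2$ times the minimal objective for the $\mu_i^\circ$.

Let $\mu_i^n=\mu_i^\circ*\mathcal N(0,n^{-1}\mathrm{Id})$. For the bounded version, condition these measures on a fixed open ball containing all supports of the $\mu_i^\circ$. In both cases, Proposition 8 gives a stable Karcher mean with $V_n(\nu_n)>r^2\min V_n$ for large $n$. Part (i) then implies $\min V_n>0$. ∎

## 5 Conclusions

For convexly supported marginals, the barycenter iteration has an approximation guarantee that depends only on $N$. In dimension at least six, the worst-case factor is asymptotic to $N^2$. Smoothness of the marginals, smaller step sizes and full support of the initialization do not remove the examples that attain this order.

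**Limitations and Open Questions.** For $N\ge4$, we determine $\sqrt{R_{N,d}}$ only up to an interval of length two. We have not determined the worst case in dimensions two to five.

Our densities are very small on large regions. Quantitative lower bounds on them, or log-concavity, may allow better guarantees.

Finally, the lower bound concerns arbitrary initializations. Starting from the best marginal gives a factor of two, since the optimal coupling in (1) yields $\frac1N\sum_jV(\mu_j)\le2V^*$; see also [10]. Our results show that this choice can improve the worst case by a factor of order $N^2$.

## A Proofs from Section 3

*Proof of Lemma 4.* Write $T_i^\nu=\nabla\varphi_i$ with $\varphi_i$ convex, and put $\psi_i=\varphi_i^*$. Then $X=\nabla\psi_i(Y_i)$ almost surely. Let $\Omega_i$ be the open convex set on which the density of $\mu_i$ is positive. The domain of $\psi_i$ is convex and has full measure in $\Omega_i$, so it contains $\Omega_i$.

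We use Alexandrov's theorem [13, Theorem 14.25]. At almost every interior point $x$ of its domain, a convex function $\varphi$ satisfies

$$\partial\varphi(x+\xi)=\nabla\varphi(x)+H\xi+o(|\xi|)$$

for a matrix $H\succeq0$. Its distributional Hessian is a positive semidefinite measure whose absolutely continuous part has density $H$.

At $\nu$-almost every $x$, all $\varphi_i$ have such Hessians $H_i$, and $x$ is a Lebesgue density point of the set where $\sum_i\nabla\varphi_i=N\,\mathrm{id}$. Hence $\sum_iH_i=N\,\mathrm{Id}$, and so $H_i\preceq N\,\mathrm{Id}$.

Since $\mu_i$ is absolutely continuous, we may also assume that $\psi_i$ has an Alexandrov Hessian $M_i$ at $\nabla\varphi_i(x)$. Composing the expansions of the inverse relations $\partial\varphi_i$ and $\partial\psi_i$ gives $M_iH_i=\mathrm{Id}$. Thus $M_i\succeq\mathrm{Id}/N$ holds $\mu_i$-almost everywhere, and therefore Lebesgue-almost everywhere on $\Omega_i$. It follows that $\psi_i-|\cdot|^2/(2N)$ is convex on $\Omega_i$. In particular,

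$$\psi_i(Y')\ge\psi_i(Y_i)+\langle X,Y'-Y_i\rangle+\frac1{2N}|Y'-Y_i|^2.$$

The function $\psi_i$ is $\mu_i$-integrable. Indeed, it has an affine minorant, and $\psi_i(Y_i)\le\psi_i(y_0)+\langle X,Y_i-y_0\rangle$ for any $y_0\in\Omega_i$. Taking expectations and using $\|Y'\|=\|Y_i\|$ proves (4). ∎

*Proof of Theorem 2 (i).* Put $a=\sqrt{V(\nu)}$ and $b=\sqrt{V^*}$. Let $X,Y_i$ be as in Lemma 4. For each $j$, the gluing lemma provides a copy $(Y_1^j,\dots,Y_N^j)$ of one fixed optimal coupling in (1) with $Y_j^j=Y_j$. Denote its mean by $\bar Y^j$, and set

$$A_i=Y_i-X,\qquad C_{ij}=\bar Y^j-Y_i^j.$$

Then

$$\sum_iA_i=0,\qquad\sum_iC_{ij}=0,\qquad Y_i^j-X=A_j+C_{jj}-C_{ij}.$$

Moreover, $\frac1N\sum_i\|A_i\|^2=a^2$. The norm $\|C_{ij}\|$ does not depend on $j$, and $\frac1N\sum_i\|C_{ij}\|^2=b^2$. Define

$$p=\frac1N\sum_j\mathbb E\langle A_j,C_{jj}\rangle,\qquad q=\frac1{N^2}\sum_{i,j}\mathbb E\langle A_i,C_{ij}\rangle.$$

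Expanding the squares and using the two zero sums gives

$$\frac1{N^2}\sum_{i,j}\|Y_i^j-X\|^2=a^2+2p+2b^2,\qquad\frac1{N^2}\sum_{i,j}\|Y_i^j-Y_i\|^2=2(a^2+p+b^2+q).$$

We apply (4) with $Y'=Y_i^j$ and average over $i,j$. This yields

$$a^2\le(N-1)(p+b^2)-q. \tag{6}$$

To bound $q$, put $\tilde A_{ij}=A_i+A_j/(N-1)$ and $\tilde C_{ij}=C_{ij}+C_{jj}/(N-1)$. For each $j$, the zero sums imply

$$\sum_{i\ne j}\langle\tilde A_{ij},\tilde C_{ij}\rangle=\sum_i\langle A_i,C_{ij}\rangle-\frac N{N-1}\langle A_j,C_{jj}\rangle.$$

The same identity for squared norms gives

$$\frac1{N^2}\sum_j\sum_{i\ne j}\|\tilde A_{ij}\|^2=\frac{N-2}{N-1}a^2,\qquad\frac1{N^2}\sum_j\sum_{i\ne j}\|\tilde C_{ij}\|^2=\frac{N-2}{N-1}b^2.$$

By Cauchy–Schwarz, we have $p\le ab$ and

$$q\ge\frac p{N-1}-\frac{N-2}{N-1}ab.$$

Insert this into (6). The resulting coefficient of $p$ is $N-1-\frac1{N-1}\ge0$, so

$$a^2\le\Big(N-\frac2{N-1}\Big)ab+(N-1)b^2.$$

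By (3), this gives $a\le s_Nb$, including when $b=0$. ∎

## B Proof of Proposition 6

We first construct periodic patterns in the plane. A pattern consists of a nonempty locally finite set $A\subset\mathbb R^2$, invariant under a lattice $\Gamma=c_1\mathbb Z\times c_2\mathbb Z$, and of $\Gamma$-periodic unit vectors $u_i(a)$, $a\in A$. For a parameter $t\in(0,1)$, we require:

- **(P1)** We have $\sum_iu_i(a)=0$, and $a\mapsto a+u_i(a)$ is a bijection from $A$ onto a set $A'$ that does not depend on $i$.
- **(P2)** For all $i$ and $a'\ne a$, the point $a-\frac t{N-1}u_i(a)$ is strictly closer to $a+tu_i(a)$ than to $a'+tu_i(a')$.

**Step 1: A pattern for every $t<1-1/N$.** We take $A$ to be a lattice and the $u_i$ to be constant.

For even $N$, let $A=2\mathbb Z^2$. Let half of the $u_i$ equal $(1,0)$ and the others $(-1,0)$.

For odd $N$, put $\gamma=1/(N-1)$ and $\alpha=\sqrt{1-\gamma^2}$. Let $u_N=(0,1)$, and split the other vectors equally between $(\alpha,-\gamma)$ and $(-\alpha,-\gamma)$. Take

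$$A=\{(j\alpha,k(1+\gamma)):j,k\in\mathbb Z,\ j+k\text{ even}\},\qquad\Gamma=2\alpha\mathbb Z\times2(1+\gamma)\mathbb Z.$$

In both cases, the $u_i$ sum to zero and their differences lie in $A$, which gives (P1). Every point of $A'=u_i+A$ has norm at least one. This is clear for even $N$. For odd $N$, these points are $(j\alpha,1+k(1+\gamma))$ with $j+k$ even. If $k\ne-1$, the second coordinate has modulus at least one. If $k=-1$, then $j$ is odd and the squared norm is at least $\alpha^2+\gamma^2=1$.

Put $s=tN/(N-1)<1$. For $\xi\in A\setminus\{0\}$,

$$|\xi+su_i|^2-|su_i|^2=s\big(|\xi+u_i|^2-1\big)+(1-s)|\xi|^2>0.$$

This is (P2). As $t\uparrow1-1/N$, the quotient $t/(1-t)$ tends to $N-1$.

**Step 2: A pattern for $N=3$ and $1/2<t<\sqrt3-1$.** Tile the plane by equilateral triangles of inradius $1/2$. Color the vertices periodically by $1,2,3$ so that every triangle has all three colors. Side $i$ of a triangle is the side opposite to color $i$.

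Let $A$ and $A'$ be the centers of the upward and downward triangles. Let $u_i(a)$ be the outer unit normal of side $i$ of the triangle centered at $a$. Then (P1) holds, and the pattern has a rectangular lattice of periods.

Fix $i$. In every triangle, mark the point at distance $1-t$ from the center in the direction of side $i$. The marks in the downward triangles are exactly the points $a'+tu_i(a')$. Reflection in a side of a triangle maps its mark to the mark of the adjacent triangle.

Let $Q$ be the triangle centered at $a$. The point $z=a-\frac t2u_i(a)$ lies in its interior. Every other triangle has a side whose line strictly separates its mark from $z$. Reflection in that side moves the mark strictly closer to $z$. By local finiteness, repeating this step ends in $Q$, and the last triangle visited before $Q$ is a neighbor of $Q$. Hence it suffices to compare the marks of the three neighbors of $Q$.

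The point $z$ and the mark of $Q$ have distances $(1+t)/2$ and $t-1/2$ from side $i$. Their distances from each other side are $(2-t)/4$ and $(2-t)/2$. Reflecting the mark in a side increases its squared distance to $z$ by four times the product of the two distances. Thus (P2) holds if

$$(1+t)(2t-1)<\tfrac12(2-t)^2,$$

which is equivalent to $t<\sqrt3-1$. As $t\uparrow\sqrt3-1$, the quotient $t/(1-t)$ tends to $1+\sqrt3$.

**Step 3: Wrapping around a torus.** Choose a pattern with $t/(1-t)>r$. Define $E_n:\mathbb R^2\to\mathbb C^2=\mathbb R^4$ by

$$E_n(\xi)=\Big(\frac{nc_1}{2\pi}e^{2\pi\mathrm i\xi_1/(nc_1)},\ \frac{nc_2}{2\pi}e^{2\pi\mathrm i\xi_2/(nc_2)}\Big).$$

Its derivative is an isometry at each point, and its second derivative is $O(1/n)$. Hence $E_n$ is 1-Lipschitz, and on any ball of fixed radius it is within $O(1/n)$ of an affine isometry. Moreover,

$$|E_n(\xi)-E_n(\xi')|\ge\tfrac2\pi\operatorname{dist}(\xi-\xi',n\Gamma).$$

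For $a$ in the finite set $A/n\Gamma$, let $y_{ia}=E_n(a+tu_i(a))$. Uniformly in $a$,

$$x_a=E_n(a)+O(1/n),\qquad z_{ia}=E_n\Big(a-\frac t{N-1}u_i(a)\Big)+O(1/n).$$

For large $n$, we have $|z_{ia}-y_{ia}|<2$, while $|z_{ia}-y_{ia'}|>2$ whenever $\operatorname{dist}(a-a',n\Gamma)>10$. Up to periodicity, the remaining pairs involve finitely many strict inequalities from (P2). These persist for large $n$. Thus $y_{ia}$ is the unique nearest point to $z_{ia}$, and the configuration is admissible.

Its cost $v$ tends to $t^2$. By (P1), the uniform measure on $E_n(A')$ is within $W_2$-distance $1-t$ of every $\bar\mu_i$. Hence $v^*\le(1-t)^2$, and $v>r^2v^*$ for large $n$. ∎

## C Proof of Proposition 8

We minimize $V_n$ over the convex set

$$\mathcal C=\{\rho:\rho(B_\ell)\ge m_\ell\text{ for }\ell=1,\dots,L\}.$$

**Step 1: Duality.** Put $B_0=\mathbb R^d$. Call a random tuple $(X,Y_1,\dots,Y_N,I)$ *feasible* if $Y_i\sim\mu_i^n$, $\mathbb P(I=\ell)=m_\ell$ for $0\le\ell\le L$, and $X\in B_I$. The possible laws of $X$ are exactly the members of $\mathcal C$. By gluing, minimizing $V_n$ over $\mathcal C$ amounts to minimizing $\frac1N\sum_i\|X-Y_i\|^2$ over feasible tuples.

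Given $(Y,I)$, the best $X$ is the projection of $\bar Y$ onto $B_I$. We are left with a multi-marginal transport problem with cost

$$c(y,\ell)=\min_{x\in B_\ell}\frac1{2N}\sum_i|x-y_i|^2.$$

This cost is continuous, nonnegative and bounded by a sum of integrable functions of the individual variables. For such costs, Kellerer's duality theorem [8] gives an optimal plan, integrable functions $u_i:\mathbb R^d\to[-\infty,\infty)$ and real numbers $u_0(\ell)$ such that

$$u_0(\ell)+\frac1N\sum_iu_i(y_i)\le c(y,\ell) \tag{7}$$

everywhere, with equality almost surely under the plan. Define

$$\varphi_i^n(x)=\sup_y\Big(\langle x,y\rangle-\frac{|y|^2}2+u_i(y)\Big),\qquad h_n=\frac1N\sum_i\varphi_i^n-\frac12|\cdot|^2.$$

By (7), we have $h_n\le-u_0(\ell)$ on $B_\ell$. The case $\ell=0$ shows that the convex functions $\varphi_i^n$ are finite. Equality in (7) shows that the optimal tuple satisfies

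$$Y_i\in\partial\varphi_i^n(X),\qquad h_n(X)=\max_{B_I}h_n\qquad\text{almost surely.} \tag{8}$$

Let $\nu_n$ be the law of $X$. By strict convexity, it is the unique minimizer of $V_n$ over $\mathcal C$.

**Step 2: The limit of the potentials.** The optimal tuples are tight and $m_0>0$. Hence there is a bounded sequence $(x^n,y_1^n,\dots,y_N^n)$ such that $x^n$ maximizes $h_n$ on $\mathbb R^d$ and $y_i^n\in\partial\varphi_i^n(x^n)$. Adding constants to the potentials does not affect (8), so we may assume $\varphi_i^n(x^n)=0$. Then

$$\varphi_i^n(x)\ge\langle y_i^n,x-x^n\rangle,\qquad\frac1N\sum_i\varphi_i^n(x)\le\frac{|x|^2}2.$$

Thus the potentials are locally uniformly bounded. Along a subsequence, they converge locally uniformly to finite convex functions $\varphi_i$, and $h_n$ converges to a function $h_\infty$.

The second moments of the tuples are uniformly integrable, so we may also assume that their laws converge in $W_2$. The limit tuple is feasible for the marginals $\mu_i^\circ$ and satisfies (8) with $\varphi_i,h_\infty$. Its component $X$ is still the projection of $\bar Y$ onto $B_I$. By (C3), the support of $\mu_i^\circ$ is $\nabla f_i(K)$. Hence the limit tuple is bounded, and (C4) gives $X\in D$ almost surely.

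For a feasible tuple, write $J=\mathbb E[\langle X,\bar Y\rangle-|X|^2/2]$. Let $J_\infty$ be its value for the limit tuple. Let $J^\circ$ be its value for the reference tuple, in which $X\sim\sigma$ given $I=0$, $X=p_I$ otherwise, and $Y_i=\nabla f_i(X)$.

By (C2), we have $h(x)=h(p_\ell)-|x-p_\ell|^2/2$ on $B_\ell$. Take the conjugates $f_i^*$ over $D$. Fenchel's inequality and (C1) give

$$J_\infty\le\frac1N\sum_i\int f_i^*\,d\mu_i^\circ+m_0\max_Dh+\sum_{\ell\ge1}m_\ell h(p_\ell)=J^\circ.$$

In the other direction, Fenchel's inequality and (8) give

$$J^\circ\le\frac1N\sum_i\int\varphi_i^*\,d\mu_i^\circ+\sum_{\ell\ge0}m_\ell\max_{B_\ell}h_\infty=J_\infty.$$

All terms are finite because the limit tuple is bounded. Therefore $J_\infty=J^\circ$, which gives $V_n(\nu_n)\to v^\circ$ along the subsequence. Equality in the last display also forces $\nabla f_i(a)\in\partial\varphi_i(a)$ for $\sigma$-almost every $a$. By continuity, this holds for all $a\in K$.

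Along a Lipschitz path $\zeta$ in $K$, the subgradient inequality now gives $(\varphi_i\circ\zeta)'=\langle\nabla f_i(\zeta),\zeta'\rangle$ almost everywhere. So $\varphi_i-f_i$ is constant on $K$. Furthermore, the set $\{x:y_{i\ell}\in\partial\varphi_i(x)\}$ is convex, and by (C3) it contains $U_\ell$. Hence $\varphi_i$ is affine on $U_\ell$ with gradient $y_{i\ell}$.

For convergent finite convex functions, subgradients at convergent points approach the subdifferential of the limit [11, Theorem 24.5]. Thus

$$\sup\{|y-y_{i\ell}|:x\in B_\ell,\ y\in\partial\varphi_i^n(x)\}\longrightarrow0\qquad(\ell\ge1).$$

Every subsequence has a further subsequence to which this argument applies. So this limit and $V_n(\nu_n)\to v^\circ$ hold along the full sequence.

Choose $\delta>0$ smaller than all radii of $B_1,\dots,B_L$, with $\overline{B(y_{i\ell},\delta)}\subset\Omega$ for all $i,\ell$. From now on, fix $n$ so large that

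$$\partial\varphi_i^n(B_\ell)\subset B(y_{i\ell},\delta/2)\qquad\text{for all }i\text{ and }\ell\ge1. \tag{9}$$

We write $\mu_i,\nu,V$ for $\mu_i^n,\nu_n,V_n$.

**Step 3: The minimizer is a Karcher mean.** On $\{I=\ell\}$ with $\ell\ge1$, (8) and (9) give $|\bar Y-p_\ell|<\delta/2$. Therefore $X=\bar Y$ almost surely, and $\nu(\operatorname{int}B_\ell)\ge m_\ell$.

To prove absolute continuity, take two realizations $(x,y,\ell)$ and $(x',y',\ell)$ with the same label that satisfy (8) and equality in (7). Exchange $y_1$ and $y_1'$. The means become $x-\Delta$ and $x'+\Delta$, where $\Delta=(y_1-y_1')/N$. By (9), both remain in $B_\ell$.

Whenever $\bar y\in B_\ell$, we have $2c(y,\ell)=\frac1N\sum_i|y_i|^2-|\bar y|^2$. Applying (7) to the exchanged tuples therefore gives

$$|x-\Delta|^2+|x'+\Delta|^2\le|x|^2+|x'|^2.$$

Hence $|\Delta|^2\le\langle\Delta,x-x'\rangle$, and so $|y_1-y_1'|\le N|x-x'|$.

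For each label, $Y_1$ is thus a Lipschitz function of $X$. Lipschitz maps send Lebesgue null sets to null sets. Since $\mu_1$ is absolutely continuous, so is $\nu$. Now (8) implies $Y_i=T_i^\nu(X)$, and $X=\bar Y$ is the Karcher equation.

**Step 4: Stability.** For $\eta>0$, let $\mathcal S_\eta$ be the set of absolutely continuous $\rho$ with

$$V(\rho)<V(\nu)+\eta,\qquad\rho(\operatorname{int}B_\ell)>m_\ell-\eta\quad(\ell\ge1).$$

This is a relatively open neighborhood of $\nu$. It suffices to show that these neighborhoods shrink to $\nu$ and are invariant under (2) for small $\eta$.

Take any sequence $\rho^k\in\mathcal S_{1/k}$. It is tight, and each weak limit point lies in $\mathcal C$ and has objective at most $V(\nu)$. Hence $\rho^k\to\nu$ weakly. By lower semicontinuity of each summand of $V$, we also have $W_2(\rho^k,\mu_i)\to W_2(\nu,\mu_i)$.

Let $\nabla\psi_i^k$ be the optimal map from $\mu_i$ to $\rho^k$. The optimal map from $\mu_i$ to $\nu$ is $\nabla\psi_i$, where $\psi_i=(\varphi_i^n)^*$. By stability of optimal maps under weak convergence of the target [13, Corollary 5.23], $\nabla\psi_i^k\to\nabla\psi_i$ in $\mu_i$-probability. Since the transport costs converge, this convergence holds in $L^2(\mu_i)$. In particular, $W_2(\rho^k,\nu)\to0$, so the neighborhoods shrink to $\nu$.

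The density of $\mu_i$ is locally bounded away from zero on $\Omega$. By the Poincaré inequality, we can choose additive constants so that $\psi_i^k\to\psi_i$ in $L^2_{\mathrm{loc}}(\Omega)$. Convexity makes this convergence locally uniform.

For $x\in B_\ell$, the function $y\mapsto\psi_i(y)+\varphi_i^n(x)-\langle x,y\rangle$ is nonnegative and vanishes exactly on $\partial\varphi_i^n(x)$. By (9) and compactness, it has a positive lower bound for $x\in B_\ell$ and $|y-y_{i\ell}|=\delta$. For large $k$ and all $x\in B_\ell$, the convex function $\psi_i^k-\langle x,\cdot\rangle$ is therefore larger on this sphere than at some point inside it. All its minimizers lie in $B(y_{i\ell},\delta)$.

For $\rho^k$-almost every $x$, the point $T_i^{\rho^k}(x)$ is such a minimizer. Averaging over $i$ gives $|T^{\rho^k}(x)-p_\ell|<\delta$ on $B_\ell$. Since the sequence was arbitrary, for all small $\eta$ and all $\rho\in\mathcal S_\eta$ the map $T^\rho$ sends $\rho$-almost every point of $B_\ell$ into $\operatorname{int}B_\ell$.

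The balls are convex, so a step of (2) cannot decrease the mass of their interiors. It also preserves absolute continuity and does not increase $V$. Hence $\mathcal S_\eta$ is invariant. ∎

## D Proof of Proposition 9

We write points as $(x,z)\in\mathbb R^m\times\mathbb R^2$. All potentials constructed below are locally $C^{1,1}$, so convexity can be checked through their almost-everywhere Hessians.

**Step 1: Potentials in $x$.** We have $(1-1/N)z_{i\ell}=x_\ell-y_{i\ell}/N$. After rescaling the $\omega_{i\ell}$, condition (5) says that

$$\pi_i(x)=\max_k\big(\langle x,y_{ik}\rangle-\omega_{ik}\big)$$

is affine with gradient $y_{i\ell}$ near $x_\ell-y_{i\ell}/N$. Choose $0<M<N$ so close to $N$ that the same holds near $x_\ell-y_{i\ell}/M$. The Moreau envelope

$$g_i(x)=\min_{x'}\Big(\pi_i(x')+\frac M2|x-x'|^2\Big)$$

is convex and has an $M$-Lipschitz gradient. For $x$ near $x_\ell$, the minimizer is $x-y_{i\ell}/M$. So $g_i$ is affine there, with gradient $y_{i\ell}$. The functions

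$$\hat g_i(x)=\frac{N|x|^2/2-g_i(x)}{N-1}$$

satisfy $\nabla^2\hat g_i\succeq\kappa\,\mathrm{Id}$, where $\kappa=(N-M)/(N-1)>0$.

**Step 2: Potentials in $z$.** Put $\theta=1/100$. On the disc of radius three, consider

$$P(u,w)=u^2\big(1+\theta(1+w^2-u^2)\big).$$

There $\partial_u^2P>0$ and

$$\det\nabla^2P=2\theta u^2\big(2+2\theta-6\theta w^2-12\theta u^2\big).$$

Thus $P$ is convex on the disc, with positive definite Hessian when $u\ne0$. On the unit circle, $|\nabla P|\le2+10\theta<3$.

Let $(u_i,w_i)$ be the coordinates of $z$ in the frame rotated by the angle $\pi i/N$, and put $P_i(z)=P(u_i,w_i)$. Since $N\ge3$, the angular frequencies two and four cancel when we average over $i$. The averages of $u_i^2$, $u_i^2w_i^2$ and $u_i^4$ are therefore $|z|^2/2$, $|z|^4/8$ and $3|z|^4/8$. Hence

$$H(z):=\frac1N\sum_iP_i(z)-\frac{|z|^2}2=\frac\theta4\Big(1-(1-|z|^2)^2\Big). \tag{10}$$

This function is maximal exactly on the unit circle.

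Each point of that circle lies on at most one of the lines $\{u_i=0\}$. So there are smooth functions $\chi_j\ge0$, compactly supported in the open disc, such that:

- the sum $\chi=\sum_j\chi_j$ is at most one, and equals one near the unit circle;
- the support of $\chi_j$ is disjoint from $\{u_i=0\}$ for every $i\ne j$.

Put $\hat\chi_i=\sum_{j\ne i}\chi_j$, and let $S_i$ be its support. By compactness, $\nabla^2P_i\succeq2\kappa'\,\mathrm{Id}$ on $S_i$ for some $\kappa'>0$.

Next, we flatten $P_i$ on a thin strip and let the other potentials compensate near the circle. For small $\eta>0$, define

$$P_i^\eta(z)=P\big((|u_i|-\eta)_+,w_i\big),\qquad e=\sum_i(P_i-P_i^\eta),\qquad\beta_i=P_i^\eta+\frac{\hat\chi_i\,e}{N-1}.$$

Since $P$ and $\nabla P$ vanish on $\{u=0\}$, the function $P_i^\eta$ is $C^{1,1}$. Its Hessian is zero on $\{|u_i|<\eta\}$. Elsewhere it is the Hessian of $P_i$ at a point of the disc at distance $\eta$. Thus $P_i^\eta$ is convex. As $P$ is increasing in $|u|$, we also have

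$$e\ge0,\qquad|e|+|\nabla e|\le C\eta,\qquad\nabla^2e\succeq-C\eta\,\mathrm{Id},$$

with $C$ independent of $\eta$. Consequently, we can fix $\eta$ so small that:

- the strip $\{|u_i|\le\eta\}$ is disjoint from $S_i$, and $\beta_i$ vanishes on it;
- $\beta_i$ is convex, with $\nabla^2\beta_i\succeq\kappa'\,\mathrm{Id}$ on $S_i$;
- $|\nabla\beta_i|<3$ on the unit circle.

Since $\sum_i\hat\chi_i=(N-1)\chi$, we have

$$\frac1N\sum_i\beta_i(z)-\frac{|z|^2}2=H(z)-\frac{(1-\chi(z))\,e(z)}N. \tag{11}$$

**Step 3: Combining the potentials.** Choose $a_0>\max_\ell|x_\ell|$. Choose $a_1>a_0$ larger than all $|\nabla g_i|$ and $|\nabla\hat g_i|$ on $\{|x|\le a_0\}$. For large $R$, set

$$D=\{|x|<a_1\}\times\{|z|<3R\},\qquad K=\{|x|\le a_0\}\times\{|z|=R\},$$

and

$$f_i(x,z)=R^2\beta_i(z/R)+g_i(x)+\sum_{j\ne i}\chi_j(z/R)\big(\hat g_j(x)-g_i(x)\big).$$

Any two points of $K$ are joined by a Lipschitz path in $K$. In the remaining estimates, constants do not depend on $R$.

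*Convexity.* Where $z/R\notin S_i$, the last sum vanishes locally and the Hessian is positive semidefinite. Where $z/R\in S_i$, we have

$$\nabla^2_{xx}f_i\succeq\kappa\hat\chi_i\,\mathrm{Id},\qquad\nabla^2_{zz}f_i\succeq\Big(\kappa'-\frac C{R^2}\Big)\mathrm{Id},\qquad|\nabla^2_{xz}f_i|^2\le\frac{C\hat\chi_i}{R^2},$$

with $\hat\chi_i$ evaluated at $z/R$. The last bound uses $|\nabla\chi_j|^2\le2\|\nabla^2\chi_j\|_\infty\chi_j$, which follows from Taylor's formula and $\chi_j\ge0$. For large $R$, the three bounds make the full Hessian positive semidefinite.

*Condition (C1).* Put $G=\frac1N\sum_ig_i$ and $\zeta=z/R$. Using (11) and $(N-1)\hat g_j+g_j=N|x|^2/2$, we obtain

$$h(x,z)=R^2H(\zeta)+\big(1-\chi(\zeta)\big)\Big(G(x)-\frac{|x|^2}2-\frac{R^2e(\zeta)}N\Big).$$

Where $\chi=1$, this is at most $\theta R^2/4$ by (10), with equality on $K$. Where $\chi<1$, the function $H$ is below $\theta/4$ by a fixed positive amount. Since $e\ge0$ and $G(x)-|x|^2/2$ is bounded for $|x|<a_1$, we again have $h\le\theta R^2/4$ for large $R$.

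*Conditions (C2) and (C3).* On the strip $\{|u_i(z)|<\eta R\}$, we have $f_i(x,z)=g_i(x)$. So $\nabla f_i=(y_{i\ell},0)$ whenever $z$ is in this strip and $x$ is near $x_\ell$. This gives (C2) on a small ball around $(x_\ell,0)$. The strip meets the circle $\{|z|=R\}$ in two opposite arcs, whose convex hull contains a neighborhood of the origin. This gives (C3) for sufficiently small $U_\ell$.

The centers are distinct. Indeed, adding (5) for $(\ell,k)$ and $(k,\ell)$ yields

$$\langle x_\ell-x_k,\,y_{i\ell}-y_{ik}\rangle>\frac1N|y_{i\ell}-y_{ik}|^2.$$

Hence we can choose disjoint closed balls $B_\ell\subset U_\ell$ around them.

*Condition (C4).* On $K$, the vector $\nabla_xf_i$ is a convex combination of $\nabla g_i$ and the $\nabla\hat g_j$, so its norm is less than $a_1$. Finally, $\nabla_zf_i=R\nabla\beta_i(z/R)+O(1/R)$ has norm less than $3R$ for large $R$. ∎
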